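\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\Z{\mathbb{Z}}
\def\S{\mathcal{S}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\ab}{ab}
\DeclareMathOperator{\ini}{in}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[theo]{Definition}
\newtheorem{ex}[theo]{Example}

\begin{document}

\title{Finite $p$-groups of arbitrary class, entropy vectors and an approximate Lazard correspondence for large primes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy vector of a finite $p$-group $G$ and $n$ of its subgroups is known to be Abelian group characterizable when the class of $G$ is less than $p$. We show that, whatever the class, it is within $Cp^{-\alpha}\log|G|$ in every coordinate of the entropy vector of an Abelian $p$-group. Here $C$ and $\alpha>0$ are absolute constants. The factor $Cp^{-\alpha}$ cannot be replaced by anything smaller than $1/(3p+3)$. The proof rests on a structure theorem: if $p$ exceeds an absolute constant, then every finite $p$-group $G$ has, for every $c$, a normal subgroup of class at most $c$ and index at most $|G|^{O(c^{-\alpha})}$. It follows that a nilpotent group $G$ whose order has smallest prime factor $p$ satisfies the Ingleton inequality up to a factor $|G|^{3Cp^{-\alpha}}$.
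\end{abstract}

\section{Introduction}

The capacity region of a network with several sources and several sinks is governed by the region of entropy vectors. Linear codes, and more generally codes over Abelian groups, reach only a part of it \cite{Chan-Grant}. One would therefore like to know which non-Abelian groups lead to better codes, and how much better these codes can be.

Let $\mathcal N=\{1,\dots,n\}$. The entropy vector of discrete random variables $X_1,\dots,X_n$ lists the joint entropies $H(X_i:i\in\S)$ for the nonempty sets $\S\subseteq\mathcal N$. Finite groups supply such vectors. Given subgroups $G_1,\dots,G_n$ of a finite group $G$, choose $x\in G$ uniformly and let $X_i=xG_i$. The joint entropies are then
\[
g_\S=\log|G:G_\S|,\qquad\text{where } G_\S=\bigcap_{i\in\S}G_i .
\]

\begin{Def}
The vector $\mathfrak g=(g_\S)$ is called {\bf group characterizable}. It is {\bf Abelian group characterizable} if it arises from an Abelian group.
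\end{Def}

Chan and Yeung \cite{Chan-Yeung} proved that the group characterizable vectors generate the same closed cone as all entropy vectors. The Abelian ones do not, because four subgroups of an Abelian group satisfy the Ingleton inequality
\[
|G_1||G_2||G_{34}||G_{123}||G_{124}|\geq |G_{12}||G_{13}||G_{14}||G_{23}||G_{24}|.
\]
Mao and Hassibi \cite{Mao-Hassibi} found violations in $S_5$ and in projective linear groups. Boston and Nan \cite{Boston} found soluble violators, and Craven \cite{Craven} found supersoluble ones.

For nilpotent groups the starting point is the work of Paajanen \cite{Paajanen}. She used the Lazard correspondence to show that a $p$-group of class less than $p$ gives only Abelian group characterizable vectors. She expected the restriction on the class to be unnecessary, and noted that removing it would need different methods. It cannot simply be dropped: Khazaei \cite{Khazaei} has constructed a $2$-group of class two that violates a linear inequality valid for all Abelian groups. Craven \cite{Craven} lists the Ingleton inequality for nilpotent groups as an open problem.

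We show that Paajanen's expectation is correct up to an error which, relative to $\log|G|$, decays as a power of $p$. The relative error does not depend on the class, on the order of the group, or on the number of subgroups. With absolute constants $C$ and $\alpha>0$, we prove the following.

\begin{enumerate}
\item Every entropy vector of a finite $p$-group $G$ is within $Cp^{-\alpha}\log|G|$, in each coordinate, of an entropy vector of an Abelian $p$-group. For every $p$, some group forces an error of at least $\frac1{3p+3}\log|G|$.
\item If $p$ exceeds an absolute constant, then for every $c\geq1$ every finite $p$-group $G$ has a normal subgroup of class at most $c$ and index at most $|G|^{O(c^{-\alpha})}$.
\item If $G$ is nilpotent and $p$ is the smallest prime dividing $|G|$, then $G$ satisfies the Ingleton inequality up to a factor $|G|^{3Cp^{-\alpha}}$.
\item A network code over such a group, whose source subgroups intersect trivially, can be replaced by a code over an Abelian group. No edge carries more information, and each source loses at most a fraction $Cp^{-\alpha}$ of the total source entropy.
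\end{enumerate}

These estimates say nothing for small primes. Note also that the error is measured against $\log|G|$. This equals the joint entropy $g_{\mathcal N}$ when the subgroups intersect trivially, and it can be much larger otherwise.

Most of the paper proves the second result. Even a subgroup of bounded class and order $|G|^{\varepsilon}$, for a fixed $\varepsilon>0$, is not supplied by the published bounds. Its existence is equivalent to a question of Pyber on Abelian sections (see \cite{Eberhard-Sabatini}), and Sabatini's lower bound \cite{Sabatini} has an exponent of order $1/\log\log|G|$. We therefore first prove the bound on Abelian sections for large primes, and then pass from a fixed power of $|G|$ to nearly all of $G$. We use an extremal argument of Thompson \cite{Thompson}, developed further in \cite{GSK}, and optimal filtrations modelled on those of Kempf \cite{Kempf}.

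\section{$p$-groups}

All groups are finite. For a group or Lie ring of $p$-power order we write $\|G\|=\log_p|G|$ and $\|G:H\|=\|G\|-\|H\|$, and we call these the {\bf size} of $G$ and the {\bf codimension} of $H$. Commutators are left-normed, and $[V,{}_\ell P]$ means $[V,P,\dots,P]$ with $\ell$ copies of $P$. The lower central series is $\gamma_i(G)$, and $G'=\gamma_2(G)$.

We use the following form of the Lazard correspondence \cite{Lazard,Khukhro}.

\begin{theo}[Lazard]
The $p$-groups of class less than $p$ correspond to the Lie rings of $p$-power order and class less than $p$, on the same underlying sets. Subgroups correspond to subrings and normal subgroups to ideals. The commutator of two normal subgroups is the bracket of the corresponding ideals.
\end{theo}

The next theorem is proved in Sections \ref{weightings}--\ref{small class}.

\begin{theo}\label{structure}
There are absolute constants $p_0$, $C'$ and $\alpha>0$ with the following property. If $p>p_0$ and $c\geq1$, then every $p$-group $G$ has a normal subgroup $H$ of class at most $c$ with $\|G:H\|\leq C'c^{-\alpha}\|G\|$.
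\end{theo}

\begin{theo}[Main Theorem]\label{main}
There are absolute constants $C$ and $\alpha>0$ with the following property. Let $p$ be any prime, and let $G_1,\dots,G_n$ be subgroups of a $p$-group $G$. Then there are an Abelian $p$-group $A$ and subgroups $A_1,\dots,A_n$ such that, for all nonempty $\S\subseteq\mathcal N$,
\[
0\leq\log|G:G_\S|-\log|A:A_\S|\leq Cp^{-\alpha}\log|G|.
\]
\end{theo}

\begin{proof}
For a suitable $C$ there is a normal subgroup $H$ of class less than $p$ with $\|G:H\|\leq Cp^{-\alpha}\|G\|$. For $p>p_0$ this is Theorem \ref{structure} with $c=p-1$, and for $p\leq p_0$ we take $H=1$. Let $A$ be the additive group of the Lie ring of $H$. As in \cite{Paajanen}, the sets $A_i=H\cap G_i$ are subgroups of $A$. Since $A_\S=H\cap G_\S$, the difference in the statement equals
\begin{equation}\label{error}
e_\S=\log|G:HG_\S|,
\end{equation}
which lies between $0$ and $\log|G:H|$.
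\end{proof}

The error really is a power of $p$, and $\alpha$ cannot exceed $1$.

\begin{ex}\label{lower}
Let $G=(C_p\wr C_p)^3$, so that $\|G\|=3p+3$, and let $G_1,\dots,G_n$ be all its subgroups. We claim that every vector coming from an Abelian $p$-group $A$ differs from $\mathfrak g$ in some coordinate. The difference is then at least $\log p=\frac1{3p+3}\log|G|$.

Suppose the vectors agree. After factoring out $A_{\mathcal N}$, the map $\varphi:G_i\mapsto A_i$ preserves orders and intersections. So it is injective, and $\varphi(HK)=\varphi(H)+\varphi(K)$ whenever $HK$ is a subgroup. There is a chain of subgroups from $1$ to $G$ in which each term is the product of the previous one and a group of order $p$. Hence $pA=0$.

On the other hand $G$ contains $(\Z/p^2\Z)^3$, say with basis $e_1,e_2,e_3$, and we can use von Staudt's construction of addition. The sum of the groups $M_i=\varphi\<e_i\>$ is direct. The group $\varphi\<e_1-ke_2\>$ complements $M_2$ in $M_1\oplus M_2$, so it equals $\{x-f_k(x):x\in M_1\}$ for a homomorphism $f_k:M_1\to M_2$. In the same way $\<e_1-e_3\>$ and $\<e_3-e_2\>$ give $g:M_1\to M_3$ and $h:M_3\to M_2$. Applying $\varphi$ to
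\[
\<e_1-(k+1)e_2\>=\Big(\big(\<e_1-ke_2,e_3\>\cap\<e_1-e_3,e_2\>\big)+\<e_3-e_2\>\Big)\cap\<e_1,e_2\>
\]
gives $f_{k+1}=f_k+hg$. Thus $f_p=f_0$, although $\<e_1-pe_2\>\neq\<e_1\>$. This is a contradiction.
\end{ex}

\section{Weightings and actions on modules}\label{weightings}

In this section $p$ is any prime, $G$ is a $p$-group, and modules are finite Abelian $p$-groups. We write $\ab(G)$ for the largest size of an Abelian section, that is, the maximum of $\|H:H'\|$ over $H\leq G$.

The first lemma is Thompson's \cite{Thompson}. We include the proof because we need a normal subgroup. It uses the fact that the two kernels of a bilinear map to $\Z/p\Z$ have the same codimension.

\begin{lemma}\label{thompson}
If $K\trianglelefteq G$, then there is $H\leq K$, normal in $G$ and of class at most $2$, with $\|H:H'\|\geq\|K:K'\|$.
\end{lemma}

\begin{proof}
Among the normal subgroups of $G$ inside $K$ that maximize $\|H:H'\|$, take $H$ minimal. Suppose $\gamma_3(H)\neq1$, and let $N\trianglelefteq G$ have index $p$ in it. Let $U_0$ and $H_0$ be the kernels of the commutator map $H'\times H\to\gamma_3(H)/N$. Then $H_0<H$ and $H_0\trianglelefteq G$. Since $[H,H_0,H_0]\leq N$, the three subgroup lemma gives $H_0'\leq U_0$. So $\|H_0:H_0'\|\geq\|H_0\|-\|U_0\|=\|H:H'\|$, against the choice of $H$.
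\end{proof}

The same argument works for modules. Compare \cite{GSK}, and see \cite{HPPS} for an analogue of the case $c=1$ for commutative algebras.

\begin{lemma}\label{short}
Let $V$ be a $G$-module and let $Q\trianglelefteq G$ have class at most $c$. Then there is $P\leq Q$, normal in $G$, with $[V,{}_{c+1}P]=0$ and $\|Q:P\|\leq\|V\|$.
\end{lemma}

\begin{proof}
Among the normal subgroups of $G$ inside $Q$ that maximize $\|P\|-\|[V,{}_cP]\|$, take $P$ minimal. Comparison with $Q$ gives $\|Q:P\|\leq\|V\|$. Put $U=[V,{}_cP]$ and suppose $[U,P]\neq0$. Let $N$ be a submodule of index $p$ in $[U,P]$, and let $U_0$ and $P_0$ be the kernels of $U\times P\to[U,P]/N$. For $1\leq i\leq c$ the three subgroup lemma gives
\begin{align*}
[V,{}_{c+1-i}P_0,\gamma_i(P)]&\leq[V,{}_{c-i}P_0,\gamma_i(P),P_0]+[V,{}_{c-i}P_0,\gamma_{i+1}(P)]\\
&\leq N+[V,{}_{c-i}P_0,\gamma_{i+1}(P)].
\end{align*}
As $\gamma_{c+1}(P)=1$, we get $[V,{}_cP_0]\leq U_0$. So $P_0$ is a smaller maximizer, a contradiction.
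\end{proof}

\begin{Def}
Take a chief series $1=N_0<\dots<N_d=G$ and real numbers $w_1\geq\dots\geq w_d\geq0$. For $s\geq0$ let $G_s=N_i$, where $i$ is the number of $w_j$ that are at least $s$, and define $G_{>s}$ similarly. The family $w=(G_s)$ is a {\bf weighting} with {\bf weights} $w_j$. It is {\bf admissible} if
\[
[G_{s_1},\dots,G_{s_k}]=1\quad\text{whenever } k\geq1\text{ and } s_1+\dots+s_k>1 .
\]
It is {\bf $V$-admissible}, for a module $V$, if instead $[V,G_{s_1},\dots,G_{s_k}]=0$ in these cases. We write $\Phi(G)$ for the largest sum of weights of an admissible weighting.
\end{Def}

For a fixed chief series, either kind of admissibility is a finite set of non-strict linear inequalities in the weights. So all the extremal weightings used below exist. In an admissible weighting $G_s$ has class at most $1/s$. Conversely, if $G$ has class at most $c$, then the constant weighting $1/c$ is admissible.

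A {\bf term} in a list of normal subgroups, called its {\bf letters}, is a commutator subgroup, with any order and bracketing, that uses each letter once. We use the following consequences of the three subgroup lemma. A term $T$ lies in the product of the left-normed terms in the same letters. For a module $U$, the group $[U,T]$ lies in the sum of the groups obtained by commutating $U$ with the letters one at a time, in all orders. If $j\geq1$ of the letters lie in $P\trianglelefteq G$, then $T\leq\gamma_j(P)$ and $[U,T]\leq[U,{}_jP]$.

In an admissible weighting we may replace $G_s$ by the product of all $[G_{s_1},\dots,G_{s_k}]$ with $\sum s_i\geq s$. This keeps admissibility and can only raise the weights. So an admissible weighting that maximizes a strictly increasing function of the weights satisfies
\begin{equation}\label{filtration}
[G_s,G_t]\leq G_{s+t}.
\end{equation}

Given a weighting and $P\trianglelefteq G$, a {\bf letter of weight $a$} is either $G_a$ or $G_a\cap P$. In the second case it is {\bf marked}. The weight and the number of marks of a term are the sums over its letters.

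\begin{lemma}\label{mix}
Let $w$ and $u$ be weightings. Their weights can be numbered so that for each $\tau\in[0,1]$ there is a weighting $w^\tau$ with weights $(1-\tau)w_i+\tau u_i$, and the following hold.
\begin{enumerate}[(i)]
\item If $w_i=u_i$ for all $i$, then $w=u$.
\item If $w$ and $u$ are admissible, then so is $w^\tau$.
\item Let $w$ be admissible, and let $u$ have weight $b>0$ on $P\trianglelefteq G$ and weight $0$ on $G/P$. If every non-trivial left-normed term of weight exactly $1$ has at most $1/b$ marks, then $w^\tau$ is admissible for small $\tau$.
\end{enumerate}
Part (iii) also holds for $V$-admissibility, with the non-zero groups $[V,N_1,\dots,N_k]$ in place of terms.
\end{lemma}

\begin{proof}
Two chains in a modular lattice generate a distributive lattice \cite[Chapter III]{Birkhoff}. Apply this to the chains $(G^w_a)$ and $(G^u_b)$. Give each join-irreducible element $N$, with lower cover $N_-$, a set of $\|N:N_-\|$ points. This represents the lattice by subsets of $\{1,\dots,\|G\|\}$, with size corresponding to cardinality. Let $w_i$ be the largest $a$ such that the point $i$ belongs to $G^w_a$, and define $u_i$ likewise. Then (i) is clear, and $w^\tau$ is given by
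\[
G^\tau_s=\prod_{(1-\tau)a+\tau b\geq s}(G^w_a\cap G^u_b).
\]
Commutators distribute over products of normal subgroups. So $w^\tau$ is admissible provided that $(1-\tau)\sum a_j+\tau\sum b_j\leq1$ for every non-trivial commutator of groups $G^w_{a_j}\cap G^u_{b_j}$. This gives (ii). We may take the $a_j$ and $b_j$ among the weights, and nilpotency bounds the length of the commutator, so there are finitely many conditions. Those with $\sum a_j<1$ hold for small $\tau$, which gives (iii). The proof for $V$ is identical.
\end{proof}

The definition and the lemma apply without change to weightings of a normal subgroup $Q$ by normal subgroups of $G$.

\begin{lemma}\label{blocks}
Let $V$ be a module and let $N_i\trianglelefteq G$, with $[V,N_1,\dots,N_k]\neq0$. Then the letters $N_i$ can be partitioned into terms $B_1,\dots,B_r$, called {\bf blocks}, such that $[V,B_{\pi(1)},\dots,B_{\pi(r)}]\neq0$ for every permutation $\pi$.
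\end{lemma}

\begin{proof}
Take $r$ minimal such that some choice of terms, in some order, gives a non-zero result. We have $[U,M,N]\leq[U,N,M]+[U,[M,N]]$, and merging two blocks gives zero by minimality. So adjacent blocks can always be exchanged.
\end{proof}

We will use blocks together with a simple selection rule. Suppose that some blocks have weight at most $\rho$ each, total weight $\lambda$, and $j$ marks in all. If $0<\sigma\leq\lambda$, then
\begin{equation}\label{select}
\text{some of them have total weight in $[\sigma,\sigma+\rho)$ and at least $j\sigma/\lambda$ marks.}
\end{equation}
Indeed, take the blocks of weight zero first, continue in decreasing order of marks per unit weight, and stop when the weight reaches $\sigma$.

We can now lower the cost in Lemma \ref{short} by allowing a longer action.

\begin{prop}\label{long}
Let $V$ be a $G$-module, let $Q\trianglelefteq G$ have class at most $c$, and let $\ell\geq c+1$ be an integer. Then there is $P\leq Q$, normal in $G$, with $[V,{}_\ell P]=0$ and $\|Q:P\|\leq120c\|V\|/\ell$.
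\end{prop}

\begin{proof}
By Lemma \ref{short} we may assume $\ell>100c$. Put $\delta=3/\ell$ and $\rho=c\delta<3/100$. Let $\phi$ be a function with derivative $\phi'(x)=\max(0,1-x/\delta)$. Among the $V$-admissible weightings of $Q$ by normal subgroups of $G$, choose one that maximizes $\sum\phi(w_i)$. As $\phi$ is constant beyond $\delta$, we may take all weights to be at most $\delta$.

Let $V_s$ be the sum of the groups $[V,Q_{s_1},\dots,Q_{s_k}]$ with $k\geq0$ and $\sum s_i\geq s$. Define $V_{>s}$ similarly, so that $V_{>1}=0$. Trying the multiples of $5\rho$, we find $s\in[0,1/2]$ such that $W=V_s/V_{>s+4\rho}$ has size at most $10\rho\|V\|$. Lemma \ref{short} gives $I\leq Q$, normal in $G$, with
\[
[V_s,{}_{c+1}I]\leq V_{>s+4\rho},\qquad\|Q:I\|\leq10\rho\|V\|.
\]

Mark letters by $I$. Suppose that $[V,N_1,\dots,N_k]\neq0$, where the letters have total weight $1$ and more than $1/(2\delta)$ marks. Form blocks by Lemma \ref{blocks}. Each has at most $c$ letters, and so weight at most $\rho$. By \eqref{select} we can select blocks of total weight less than $3\rho$ with more than $c$ marks. Apply to $V$ first some unselected blocks of total weight in $[s,s+\rho]$, and then the selected ones. The result lies in $V_{>s+4\rho}$. The remaining blocks have weight at least $1-s-4\rho$ and send it into $V_{>1}=0$, a contradiction.

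So Lemma \ref{mix}(iii) applies with $b=2\delta$, and maximality gives $\sum\phi'(w_i)(u_i-w_i)\leq0$. With $F=\sum\phi'(w_i)$ this implies $2\delta(F-\|Q:I\|)\leq\delta F$, so $F\leq2\|Q:I\|$. At most $2F$ weights are below $\delta/2$. Hence $P=Q_{\delta/2}$ has codimension at most $40\rho\|V\|$ in $Q$. Finally $[V,{}_\ell P]=0$, since $\ell\delta/2>1$.
\end{proof}

\begin{cor}\label{derived}
Let $N\trianglelefteq G$ have derived length at most $k$, and let $0<\varepsilon\leq1$. Then there is $H\leq N$, normal in $G$ and of class at most $(122/\varepsilon)^k$, with $\|N:H\|\leq\varepsilon\|N\|$.
\end{cor}

\begin{proof}
Let $V$ be the last non-trivial term of the derived series of $N$. By induction $N/V$ has a suitable subgroup $Q$, of class at most $c=\lfloor(122/\varepsilon)^{k-1}\rfloor$. Apply Proposition \ref{long} to $Q$ and $V$ with $\ell=\lceil120c/\varepsilon\rceil$. The preimage $H$ of the resulting subgroup has class at most $c+\ell$ and codimension at most $\varepsilon\|N/V\|+\varepsilon\|V\|$.
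\end{proof}

\begin{prop}\label{Phi}
We have $\frac12\ab(G)\leq\Phi(G)\leq2\ab(G)$. Moreover $G$ has a normal subgroup of derived length at most $3$ and size at least $\frac14\ab(G)$.
\end{prop}

\begin{proof}
We first show that $\Phi(H)\leq\Phi(G)$ for $H\leq G$. All subgroups are subnormal, so we may assume $H\trianglelefteq G$. Among the admissible weightings of $H$ with sum $\Phi(H)$, minimize $\sum w_i^2$. By Lemma \ref{mix} with $\tau=1/2$ the minimizer is unique, so its terms are characteristic in $H$. Giving $G/H$ weight zero extends it to an admissible weighting of $G$.

By Lemma \ref{thompson} there is a subgroup of class at most $2$ and size at least $\ab(G)$. Its constant weighting $1/2$ gives the lower bound.

Now take an admissible weighting of $G$ with sum $\Phi(G)$. By \eqref{filtration} each section $G_{>s/2}/G_{>s}$ is Abelian, so at most $\ab(G)$ weights lie in $(s/2,s]$. Hence the weights that are at most $s$ sum to at most $2s\ab(G)$. Taking $s=1$ gives the upper bound. Taking $s=1/8$ shows that $\|G_{>1/8}\|\geq\frac14\ab(G)$, and this subgroup has class at most $7$.
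\end{proof}

\section{Graded Lie rings}\label{graded}

In this section Lie rings have $p$-power order and class less than $p$, and they are graded by positive real numbers. We write $L_{[s,t)}$, $L_{\geq s}$ and so on for the sum of the components with the indicated degrees. A module for $X$ is a graded module $V$ of $p$-power order with $X^{p-1}V=0$. Here $Z^\ell V$ denotes the span of the elements $z_\ell\cdots z_1v$ with $z_i\in Z$ and $v\in V$.

For an additive subgroup $I$ of $X$, let $\ini(I)$ be spanned by the lowest homogeneous components of its elements. It is graded and has the same size as $I$. Also $[\ini(I),\ini(J)]\leq\ini([I,J])$, and $I^\ell V=0$ implies $\ini(I)^\ell V=0$.

\begin{lemma}\label{import}
Let $Y$ be a graded ideal of $X$, and let $V$ be an $X$-module. Each of the following is satisfied by some graded ideal $Z\leq Y$ of $X$. In (ii) and (iii) we assume that $Y$ has class at most $2$.
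\begin{enumerate}[(i)]
\item $Z$ has class at most $2$ and $\|Z:Z'\|\geq\|Y:Y'\|$.
\item $Z^3V=0$ and $\|Y:Z\|\leq\|V\|$.
\item $Z^\ell V=0$ and $\|Y:Z\|\leq240\|V\|/\ell$, for a given integer $\ell\geq3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The semidirect sum of $X$ and $V$ has class less than $p$. Pass to its group, apply Lemma \ref{thompson}, Lemma \ref{short} or Proposition \ref{long}, and replace the resulting ideal $Z$ by $\ini(Z)$.
\end{proof}

If $Z^\ell V=0$, then $Z$ acts trivially on a section of $V$ of size at least $\|V\|/\ell$. We would like to add that section to an Abelian section of $Z$, but the loss in (iii) exceeds this gain. We now show that the loss can be made smaller than the gain when the degrees lie in narrow, widely separated intervals. The first lemma treats a single interval.

\begin{lemma}\label{one}
Let $X$ have class at most $2$, let $Y$ be a graded ideal with degrees in $[b,4b)$, and let $M$ be an $X$-module. For integers $k\geq m\geq3$ there is a graded ideal $Z\leq Y$ of $X$ with $Z^{3m}M=0$ and
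\[
\|Y:Z\|\leq\frac{240}m\|Y^mM:Y^kM\|+\frac{16}k\|M\|.
\]
\end{lemma}

\begin{proof}
Let $W$ be the direct sum of the modules $M_{\geq s}/M_{\geq s+16b}$ over $s\in s_0+kb\Z$. By averaging we can choose $s_0$ with $\|W\|\leq16\|M\|/k$. Let $I$ be the ideal given for $W$ by Lemma \ref{import}(ii). By degrees, $I^3M_{[s,s+4b)}=0$ for each such $s$.

Consider $y_k\cdots y_1v$, with $y_i\in Y$ and $v\in M$ homogeneous. The degrees of $v,y_1v,y_2y_1v,\dots$ rise by steps smaller than $4b$, and by at least $kb$ in all. So one of these elements lies in some $M_{[s,s+4b)}$. Since $I$ is an ideal, the elements killed by $I^3$ form a submodule. Hence $I^3Y^kM=0$.

Let $Z$ be the intersection of $I$ with the ideal given by Lemma \ref{import}(iii) for $Y^mM/Y^kM$ and $\ell=m$. Then $Z^{2m+3}M=0$.
\end{proof}

The second lemma separates the intervals from one another, at a cost that is almost quadratic in $1/\ell$.

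\begin{lemma}\label{split}
Let $X=Y_0\oplus\dots\oplus Y_r$ have class at most $2$, with the $Y_i$ graded subgroups, and let $\ell\geq3$ be an integer. Suppose that for $i<j$ every degree in $Y_j$ is at least $\ell$ times every degree in $Y_i$. Put $Y=Y_1\oplus\dots\oplus Y_r$, and let $V$ be an $X$-module. Then there are $X$-modules $M_1,\dots,M_r$ and a graded subring $X^*$ with
\[
\sum\|M_i\|\leq\|V\|,\qquad\|X:X^*\|\leq\frac{720\,r\ln\ell}{\ell^2}\|V\|,
\]
and with the following property. If $E\leq X^*$ is a graded subring and $(E\cap Y_i)^mM_i=0$ for $1\leq i\leq r$, then $(E\cap Y)^{2m+8\ell}V=0$.
\end{lemma}

\begin{proof}
Write $Y_{[i,j]}=Y_i\oplus\dots\oplus Y_j$. By degrees, $Y_{[0,j]}$ is a subring and $Y_{[i,j]}$ is an ideal of it. Put $T_i=Y_{[i,r]}^\ell V$ and $T_{r+1}=0$, and let $M_i=T_i/T_{i+1}$.

Fix $i$ with $2\leq i\leq r$. We find a graded ideal $Z_i\leq Y_{[1,i-1]}$ of $Y_{[0,i-1]}$ with
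\begin{equation}\label{Zi}
Z_i^{3\ell}T_i=0,\qquad\|Y_{[1,i-1]}:Z_i\|\leq720\|V\|\ln\ell/\ell^2.
\end{equation}
We may assume $T_i\neq0$. Let $\rho$ be the least degree in $Y_{[i,r]}$. Choose integers $k$ independently with probability $q=\ln\ell/\ell$. Let $W$ be the direct sum of the modules $V_{\geq k\rho}/V_{\geq(k+2)\rho}$ over the chosen $k$. Its expected size is $2q\|V\|$.

Fix in advance additive generators $v_1,v_2,\dots$ of $T_i$, each written as $y_\ell\cdots y_1v$ with $y_j\in Y_{[i,r]}$ and $v$ homogeneous. Call a generator \emph{hit} if one of $v,y_1v,\dots,y_\ell\cdots y_1v$ has degree in a chosen interval $[k\rho,(k+1)\rho)$. These degrees lie in distinct intervals, so a generator is missed with probability at most $(1-q)^\ell\leq q$. Let $e_\nu=\|\<v_1,\dots,v_\nu\>:\<v_1,\dots,v_{\nu-1}\>\|$, so that $\sum e_\nu=\|T_i\|$. The span $U$ of the hit generators has codimension in $T_i$ at most the sum of the $e_\nu$ over the missed ones. So we can fix a choice with
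\[
\|W\|+\|T_i:U\|\leq3q\|V\|.
\]

Apply Lemma \ref{import}(iii) to the ideal $Y_{[1,i-1]}$ of $Y_{[0,i-1]}$ and to $W$, and call the result $Z$. By degrees, $Z^\ell$ kills $V_{[k\rho,(k+1)\rho)}$ for each chosen $k$. A hit generator is obtained from an element of this group by applying at most $\ell$ elements $y_j$. Apply $2\ell$ elements of $Z$ to it and move them past the $y_j$. As the class is at most $2$, each $y_j$ absorbs at most one of them into a bracket. Hence $Z^{2\ell}U=0$.

The set $P=\{v\in T_i:Z^{2\ell}v=0\}$ is a graded $Y_{[0,i-1]}$-submodule containing $U$. A second use of Lemma \ref{import}(iii), for $Z$ and $T_i/P$, gives \eqref{Zi}.

Let $X^*$ be the intersection of the subrings $Y_0\oplus Z_i\oplus Y_{[i,r]}$, and let $E$ be as in the statement. Suppose that a product of $2m+8\ell$ homogeneous elements of $E\cap Y$ acts non-trivially on $V$. As in Lemma \ref{blocks}, merge factors into brackets until the product is non-zero in every order. At least $m+4\ell$ factors remain, since the class is at most $2$.

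Apply these factors in decreasing order of degree, and let the $\ell$-th lie in $Y_i$. The first $\ell$ factors map $V$ into $T_i$. If the next $m$ factors all lie in $Y_i$, they map $T_i$ into $T_{i+1}$. This is zero if $i=r$, and otherwise it is killed by the last $3\ell$ factors, which lie in $Z_{i+1}$. If the next $m$ factors do not all lie in $Y_i$, then the last $3\ell$ factors lie in $Z_i$ and kill $T_i$. Both cases are impossible.
\end{proof}

\begin{prop}\label{gain}
Let $J$ exceed an absolute constant. Let $X$ have class at most $2$, with degrees in at most $J$ intervals $[b_i,4b_i)$, where $b_{i+1}\geq8Jb_i$. Then for every $X$-module $V$ there are a positive integer $\ell^*=O(J^{2/3})$ and a graded subring $E$ with
\[
E^{\ell^*}V=0,\qquad\|X:E\|\leq\frac{\|V\|}{4\ell^*}.
\]
\end{prop}

\begin{proof}
Put $r=\lceil J^{1/2}\rceil$ and $\ell=\lceil J^{2/3}\rceil$, and let $X_i=X_{[b_i,4b_i)}$. Divide the intervals into at most $r$ runs of at most $r$ consecutive intervals. Apply Lemma \ref{split} with $Y_0=0$ and one summand for each run. This gives a module for each run.

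For each run apply the lemma again to its module. This time the ring is the sum of the $X_i$ up to the end of the run, $Y_0$ is the sum of the earlier runs, and the other summands are the $X_i$ in the run. We obtain a module $M_i$ for each $i$, with $\sum\|M_i\|\leq\|V\|$.

Let $K=10^5$. For one of the numbers $m=\ell,K\ell,\dots,K^{K-1}\ell$ we have
\[
\sum_i\|X_i^mM_i:X_i^{Km}M_i\|\leq\|V\|/K.
\]
Apply Lemma \ref{one}, with $k=Km$, to the ideal $X_i$ of $X_1\oplus\dots\oplus X_i$ and the module $M_i$. This gives ideals $Z_i$ of total codimension at most $256\|V\|/(Km)$.

Each $Z_i$ becomes a subring of $X$ when we add all $X_j$ with $j\neq i$. Each subring from Lemma \ref{split} becomes one when we add the later runs. Let $E$ be the intersection of all these subrings. Then $(E\cap X_i)^{3m}M_i=0$. By Lemma \ref{split}, products of $14m$ elements of $E$ from one run kill the module of that run, and then $E^{36m}V=0$. Put $\ell^*=36m$. We have
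\[
\|X:E\|\leq\Big(\frac{1440\,r\ln\ell}{\ell^2}+\frac{256}{Km}\Big)\|V\|.
\]
Since $m\leq K^K\ell$ and $r\ln\ell/\ell\to0$, this is at most $\|V\|/(144m)$ for large $J$.
\end{proof}

One more form of Thompson's argument keeps a subring out of the higher degrees. Here $\<S\>$ denotes the subring generated by $S$.

\begin{lemma}\label{cut}
Let $S$ be a graded subgroup of $L$ with degrees less than $d$, and let $R\geq d$. Then $S$ has a graded subgroup $S_0$ with $\|S:S_0\|\leq\|L_{[R-d,R)}\|$ such that all degrees of $\<S_0\>$ are less than $R$.
\end{lemma}

\begin{proof}
Among the graded subgroups of $S$ that maximize $\|S_0\|-\|\<S_0\>_{[R-d,R)}\|$, take $S_0$ minimal. It has the required codimension. Let $N=\<S_0\>$, and suppose that $s\geq R$ is least such that the component $N_s$ is non-zero. Take a homomorphism $\xi:N\to\Z/p\Z$ that is non-zero on $N_s$ and zero on the other components.

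The group $N_s$ is spanned by brackets $[x,y]$ with $x\in S_0$ and $y\in N$ homogeneous. By the choice of $s$, such a $y$ lies in $N_{[R-d,R)}$. So the pairing $\xi([x,y])$ on $S_0\times N_{[R-d,R)}$ is non-zero. Its left kernel is $S_1=S_0\cap K$, where $K=\{x\in N:\xi([x,N])=0\}$. By the Jacobi identity $K$ is a graded subring. Hence $\<S_1\>_{[R-d,R)}$ lies in the right kernel, and $S_1$ is a smaller maximizer, a contradiction.
\end{proof}

Each section $L_{\geq t}/L_{\geq2t}$ is Abelian. So if the degrees lie in $T$ dyadic intervals, then $\|L\|\leq T\ab(L)$. For large $T$ this bound can be improved by any constant factor.

\begin{theo}\label{scales}
For every $\kappa>0$ there is $T_0$, independent of $p$, with the following property. If $T\geq T_0$ is an integer and the degrees of $L$ lie in an interval $[s,2^Ts)$, then $\|L\|\leq\kappa T\ab(L)$.
\end{theo}

\begin{proof}
Let $a=\ab(L)$ and suppose $\|L\|>\kappa Ta$. Then at least $\kappa T/2$ of the dyadic intervals have size at least $\kappa a/2$. Take $J$ large in terms of $\kappa$, and $T_0$ large in terms of $J$ and $\kappa$. We can then choose $t_1,\dots,t_J$ with $t_{i+1}\geq16J^2t_i$ and $\|L_{[t_i,2t_i)}\|\geq\kappa a/2$.

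For $j=0,\dots,J$ we construct a graded subring $X$ of class at most $2$ with
\[
\|X:X'\|\geq jJ^{-3/4}a .
\]
Its degrees will lie in intervals $[b_i,4b_i)$ for $i\leq j$, where $t_i\leq b_i<2Jt_i$. These intervals satisfy the hypothesis of Proposition \ref{gain}. The case $j=J$ contradicts the definition of $a$.

Start with $X=0$. Given $X$ for some $j<J$, put $t=t_{j+1}$. The degrees of $X$ are less than $t/(2J)$. Since $\|L_{[Jt,2Jt)}\|\leq a$, there is $R\in[Jt,2Jt]$ with $\|L_{[R-2t,R)}\|\leq3a/J$. Apply Lemma \ref{cut} to $S=X\oplus L_{[t,2t)}$, and put $N=\<S_0\>$. Then $N_{<t}$ is a subring of $X$ of codimension at most $3a/J$. The Abelianization of the ideal $N_{\geq t}$ has size at least $\|N_{[t,2t)}\|\geq\kappa a/4$. So Lemma \ref{import}(i) gives a graded ideal $Q$ of $N$, of class at most $2$, with degrees in $[t,2Jt)$ and $\|Q\|\geq\kappa a/4$.

Choose $b$ among the numbers $(3/2)^it$, $i\geq0$, to maximize $q=\|Q_{[b,3b/2)}\|$. Then $b<2Jt$ and $q=\Omega(\kappa a/\log J)$. The $N_{<t}$-module $V=Q_{\geq b}/Q_{\geq2b}$ has size at most $2q$. Proposition \ref{gain} gives a graded subring $E\leq N_{<t}$, of codimension at most $q/(2\ell^*)$, with $E^{\ell^*}V=0$. Here $\ell^*=O(J^{2/3})$, so $\ell^*\leq J$.

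Let $U$ be the $E$-submodule of $Q$ generated by $Q_{[b,3b/2)}$. A product of $\ell^*$ elements of $E$ raises degrees by less than $b/2$. Hence $U\leq Q_{[b,2b)}$ and $E^{\ell^*}U=0$. So some $U_1=E^iU$ has $\|U_1:EU_1\|\geq q/\ell^*$. As $Q$ has class at most $2$,
\[
Y=E\oplus U_1\oplus[U_1,U_1]
\]
is a graded subring. Its three summands occupy different degrees, and the last two lie in $[b,4b)$. For large $J$,
\begin{align*}
\|Y:Y'\|&=\|E:E'\|+\|U_1:EU_1\|\\
&\geq\|X:X'\|-\frac{3a}J+\frac q{2\ell^*}\geq\|X:X'\|+J^{-3/4}a .
\end{align*}
Lemma \ref{import}(i), applied inside $Y$, gives the next $X$, with $b_{j+1}=b$.
\end{proof}

\section{Large subgroups of small class}\label{small class}

The graded Lie ring of a filtration can have far larger Abelian sections than the group. For an optimal filtration this does not happen.

\begin{prop}\label{transfer}
Let $H$ be a $p$-group of class at most $c$, where $1\leq c<p$. Then there is a graded Lie ring $L$ of class at most $c$, with degrees in $[1/(2c),1]$, such that $\|L\|=\|H\|$ and $\ab(L)\leq8\ab(H)$.
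\end{prop}

\begin{proof}
Among the admissible weightings of $H$ with all weights at least $1/(2c)$, take $w$ with the largest sum. It satisfies \eqref{filtration}, so $L=\bigoplus_sH_s/H_{>s}$ is a graded Lie ring under commutation. It has class at most $c$ and size $\|H\|$. For $1\neq x\in H$ let $w(x)$ be the largest $s$ with $x\in H_s$, and let $\bar x$ be the image of $x$ in $H_s/H_{>s}$.

Regard $L$ as a group, and take an admissible weighting of it with sum $\Phi(L)$. Its terms are ideals $I_r$. Replacing them by $\ini(I_r)$, we may assume that they are graded. Let $u(\bar x)$ be the largest $r$ with $\bar x\in I_r$, and put
\[
w^\tau(x)=(1-\tau)w(x)+\frac\tau2\Big(u(\bar x)+\frac1c\Big),\qquad w^\tau(1)=\infty .
\]
For small $\tau>0$, each set $\{x:w^\tau(x)\geq t\}$ is the preimage of a subgroup of some central section $H_s/H_{>s}$. So these sets form a weighting, with all weights at least $1/(2c)$.

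Suppose that $[x_1,\dots,x_k]\neq1$, so that $k\leq c$. If $\sum w(x_i)<1$, then $\sum w^\tau(x_i)\leq1$ for small $\tau$. If $\sum w(x_i)=1$, then $[\bar x_1,\dots,\bar x_k]\neq0$, because $H_{>1}=1$. In that case $\sum u(\bar x_i)\leq1$, and again $\sum w^\tau(x_i)\leq1$. So $w^\tau$ is admissible for small $\tau$.

The choice of $w$ now gives $\frac12\Phi(L)\leq\sum w_i\leq\Phi(H)$. By Proposition \ref{Phi}, $\ab(L)\leq2\Phi(L)\leq4\Phi(H)\leq8\ab(H)$.
\end{proof}

\begin{prop}\label{sections}
There are absolute constants $p_0$ and $\eta>0$ such that $\ab(G)\geq\eta\|G\|$ for every $p$-group $G$ with $p>p_0$.
\end{prop}

\begin{proof}
Take $T_0$ from Theorem \ref{scales} for $\kappa=10^{-4}$, and an integer $k\geq\max(T_0,4)$. Put $\eta=4/k$ and $p_0=244^{3k}$. Let $G$ be a counterexample of least size $d$, so that $d\geq2$. By minimality, every quotient of size at least $d/2$, including $G$ itself, has an Abelian section of size at least $\eta d/2$. By Proposition \ref{Phi} it has a normal subgroup of derived length at most $3$ and size at least $d/(2k)$.

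After at most $k$ steps we obtain $N\trianglelefteq G$ of derived length at most $3k$ and size at least $d/2$. Corollary \ref{derived} gives a subgroup $H$ of class at most $p_0$ and size at least $d/4$. Let $L$ be given by Proposition \ref{transfer} with $c=p_0$. Theorem \ref{scales} applies with $T=26k$, and so
\[
d/4\leq\|L\|\leq26k\kappa\cdot8\ab(G)<832\kappa d,
\]
which is false.
\end{proof}

\begin{cor}\label{qualitative}
For every $\varepsilon>0$ there is an integer $c(\varepsilon)\geq1$ such that every $p$-group $G$ with $p>p_0$ has a normal subgroup of class at most $c(\varepsilon)$ and codimension at most $\varepsilon\|G\|$.
\end{cor}

\begin{proof}
Repeated use of Propositions \ref{sections} and \ref{Phi} gives a normal subgroup of derived length at most $3k$ and codimension at most $(1-\eta/4)^k\|G\|$. Choose $k$ with $(1-\eta/4)^k\leq\varepsilon/2$, and apply Corollary \ref{derived} with $\varepsilon/2$.
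\end{proof}

The function $c(\varepsilon)$ obtained here grows faster than any power of $1/\varepsilon$. To reach a power we use the corollary for just one value of $\varepsilon$, near the top of an optimally weighted group, and carry the information down through the filtration.

\begin{proof}[Proof of Theorem \ref{structure}]
Write $c_0=c(1/32)$. We will choose absolute constants $R$, $m\geq1$ and $\beta$ in this order. The last need only satisfy $0<\beta\leq1/8$ and $(16m)^\beta\leq2$. For $\delta>0$ let
\[
\Theta(\delta)=\min_w\sum_i(1+w_i/\delta)^{-\beta},
\]
where $w$ runs over the admissible weightings of $G$. Fix $\delta\leq1/(2m)$ and a minimizer $w$. It satisfies \eqref{filtration}. Put $D=\Theta(\delta)$ and $\rho=m\delta$. By the definition of $D$,
\begin{equation}\label{growth}
\|G:G_{>t}\|\leq(1+t/\delta)^\beta D\qquad\text{for all }t\geq0 .
\end{equation}
The main claim is that
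\begin{equation}\label{claim}
\|G:G_{>\delta}\|\leq D/4 .
\end{equation}

\emph{Step 1: a normal subgroup $I$ of codimension at most $D/8$.}
By \eqref{growth} we have $\|G:G_{>8\rho}\|\leq2D$. So Corollary \ref{qualitative} gives $Q\trianglelefteq G$, containing $G_{>8\rho}$, with $\|G:Q\|\leq D/16$ and $\gamma_{c_0+1}(Q)\leq G_{>8\rho}$.

For integers $h\geq4$, the section $W_h=G_{h\rho}/G_{>(h+3)\rho}$ is a module for $G/G_{>8\rho}$. Each weight is counted in at most four of these modules, and \eqref{growth} gives $\|G:G_{>(h+3)\rho}\|\leq2h^{1/8}D$. Summing over dyadic ranges of $h$, we get
\[
\sum_{h\geq4}h^{-1/4}\|W_h\|=O(D),
\]
with a constant that does not depend on $m$.

Let $R\geq4$ be an integer. For each $k\geq1$ choose $h\in[Rk^2,R(k+1)^2)$ with $\|W_h\|$ least, and call it \emph{good}. This range has length at least $\sqrt R\,h^{1/4}$ for every $h$ in it. Put $\ell_h=c_0+1$ for good $h$, and $\ell_h=\lceil c_0Rh^{1/4}\rceil$ for the other $h$. Apply Lemma \ref{short} to $Q/G_{>8\rho}$ and $W_h$ when $h$ is good, and Proposition \ref{long} when it is not. Intersecting the results, we obtain $I\leq Q$, normal in $G$, with
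\begin{equation}\label{windows}
[G_{h\rho},{}_{\ell_h}I]\leq G_{>(h+3)\rho}\qquad\text{for all }h\geq4 .
\end{equation}
Its codimension in $Q$ is at most $(R^{-1/2}+120/R)\sum h^{-1/4}\|W_h\|$. We fix $R$ so that this is at most $D/16$.

\emph{Step 2: counting marks.}
Mark letters by $I$. A term of weight $s$ lies in $G_s$, and we call it \emph{exact} if it does not lie in $G_{>s}$. Subterms of exact terms are exact. We show that
\begin{equation}\label{marks}
\text{an exact term of weight $s>\rho$ has at most $\theta s/\rho$ marks,}
\end{equation}
where $\theta$ depends only on $c_0$ and $R$. So do all implied constants in this step. An exact term of weight at most $8\rho$ has at most $c_0$ marks, since $\gamma_{c_0+1}(I)\leq G_{>8\rho}$.

Take an exact term of weight $s=x\rho$ with $x>8$. We may assume that it is left-normed. Let $T$ be its shortest initial segment whose weight $a$ exceeds $s/2$. Then $T$ consists of one letter preceded by an exact term of weight at most $s/2$, which may be absent. The group $TG_{>s}/G_{>s}$ is Abelian. By Lemma \ref{blocks} the remaining letters form blocks such that $[T,B_1,\dots,B_r]$ is exact in every order of the blocks. Each block is exact and has weight less than $s/2$.

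In any such order, consider a run of consecutive blocks of total weight at most $2\rho$. If it follows an initial segment with weight in $[h\rho,(h+1)\rho]$, where $h\geq4$, then it has fewer than $\ell_h$ marks. This follows from \eqref{windows} and exactness.

Call a block \emph{small} if its weight is at most $\rho$. Let the small blocks have total weight $\lambda$ and $j$ marks, and place them directly after $T$. There are two cases.

Suppose some good $h$ satisfies $a\leq h\rho$ and $(h+2)\rho\leq a+\lambda$. By \eqref{select} we can select small blocks of total weight less than $2\rho$ with at least $j\rho/\lambda$ marks. Use unselected small blocks to bring the weight into $[h\rho,(h+1)\rho]$, and put the selected ones next. This gives $j\leq c_0\lambda/\rho$.

If there is no such $h$, then the spacing of the good integers gives $\lambda/\rho=O(x^{1/2})$. Group the small blocks according to the interval $[h\rho,(h+1)\rho)$ that contains the weight preceding them. There are $O(x^{1/2})$ groups. Each has weight at most $2\rho$, and $4\leq h\leq x$, so each has $O(x^{1/4})$ marks. In both cases,
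\[
j\leq c_0\lambda/\rho+O(x^{3/4}).
\]

Let $\theta_i$ be the least number, not smaller than $c_0$, for which \eqref{marks} holds when $s\leq2^i\rho$. Then $\theta_3=c_0$. Suppose $2^i<x\leq2^{i+1}$ with $i\geq3$. The bound $\theta_i$ applies to the blocks that are not small. It also applies to $T$ without its last letter, unless that term has weight at most $\rho$, and then it has at most $c_0$ marks. So our term has at most $\theta_ix+c_0+1+O(x^{3/4})$ marks. Hence $\theta_{i+1}\leq\theta_i+O(2^{-i/4})$, which proves \eqref{marks}.

\emph{Step 3: proof of \eqref{claim}.}
We set $m=32\theta$. A non-trivial term of weight $1$ is exact, so it has at most $\theta/\rho$ marks. Thus Lemma \ref{mix}(iii) applies to $I$ with $b=\rho/\theta=32\delta$. The minimality of $w$ gives
\[
\sum_i(1+w_i/\delta)^{-\beta-1}u_i\leq\sum_i(1+w_i/\delta)^{-\beta-1}w_i\leq\delta D .
\]
An index with $w_i\leq\delta$ and $u_i=32\delta$ contributes at least $8\delta$ on the left, so there are at most $D/8$ of them. At most $D/8$ indices have $u_i=0$. This proves \eqref{claim}.

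\emph{Step 4: iteration.}
Choose $B$ with $(B/2)^\beta=4$. For $y>1$ we have $1+By\geq B(1+y)/2$, and so $(1+By)^{-\beta}\leq\frac14(1+y)^{-\beta}$. Use the same weighting $w$ in the definition of $\Theta(\delta/B)$. By \eqref{claim},
\[
\Theta(\delta/B)\leq D/4+D/4=\Theta(\delta)/2\qquad\text{for all }\delta\leq1/(2m).
\]
As $\Theta\leq\|G\|$, it follows that $\Theta(\delta)=O(\delta^\alpha)\|G\|$ for all $\delta>0$, where $\alpha=1/\log_2B$. Finally take $\delta=1/c$ and a minimizer for it. The normal subgroup $G_{>\delta}$ has class at most $c$, and by \eqref{growth} its codimension is at most $2\Theta(\delta)$.
\end{proof}

\section{General nilpotent groups}

A nilpotent group is the direct product of its Sylow subgroups, and each of its subgroups splits in the same way. So the construction of Theorem \ref{main} can be carried out one prime at a time. In this section $G$ is a non-trivial nilpotent group, $p$ is the smallest prime dividing $|G|$, and
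\[
\varepsilon=Cp^{-\alpha}.
\]
Let $H$ be the product of the subgroups chosen in the Sylow subgroups, and let $A$ be the product of their additive groups. Then $|G:H|\leq|G|^\varepsilon$, and every subgroup of $H$ is a subgroup of $A$.

\begin{prop}
Every entropy vector of $G$ is within $\varepsilon\log|G|$, in each coordinate, of an Abelian group characterizable vector.
\end{prop}

\begin{proof}
Take $A_i=H\cap G_i$ and use \eqref{error}.
\end{proof}

It follows that any linear inequality $\sum\lambda_\S g_\S\geq0$ valid for Abelian groups holds for $G$ with error at most $\varepsilon\log|G|\sum|\lambda_\S|$. For the Ingleton inequality we get the following.

\begin{cor}
Any four subgroups of $G$ satisfy
\[
|G|^{3\varepsilon}\,|G_1||G_2||G_{34}||G_{123}||G_{124}|\geq|G_{12}||G_{13}||G_{14}||G_{23}||G_{24}|.
\]
\end{cor}

\begin{proof}
The subgroups $A_i$ satisfy the Ingleton inequality. So, with $e_\S$ as in \eqref{error}, the logarithm of the violation in $G$ is at most
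\[
e_1+e_2+e_{34}+e_{123}+e_{124}-e_{12}-e_{13}-e_{14}-e_{23}-e_{24}.
\]
Here $e_1\leq e_{13}$ and $e_2\leq e_{23}$, and every $e_\S$ lies in $[0,\varepsilon\log|G|]$.
\end{proof}

The approximation also keeps inclusions between subgroups exactly, so it can be applied to codes.

\begin{Def}
A {\bf group code} over $G$ assigns a subgroup $G_i$ to each source and each edge of a network, and $\log|G:G_i|$ is the {\bf rate} of that source or edge. The subgroup of an edge leaving a node, or of a source demanded there, must contain the intersection of the subgroups of the edges and sources available at that node. The sources must be independent, that is, $|G:\bigcap_sG_s|=\prod_s|G:G_s|$.
\end{Def}

\begin{cor}
Take a group code over $G$ whose source subgroups intersect trivially, and let $r$ be the sum of its source rates. Then the same network has a code over an Abelian group in which no edge rate is larger and each source rate is smaller by at most $\varepsilon r$.
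\end{cor}

\begin{proof}
We have $r=\log|G|$. By independence, the intersection of the source subgroups other than $G_s$ has order $|G:G_s|$. Its intersection $B_s$ with $H$ has order at least $|G:G_s|/|G|^\varepsilon$. In $A$ the sum $B=\sum_sB_s$ is direct, and $B\cap G_s$ is the sum of the $B_t$ with $t\neq s$. So the subgroups $B\cap G_i$ form a code over $B$, with source rates $\log|B_s|$. For an edge $e$ we have $|B:B\cap G_e|\leq|H:H\cap G_e|\leq|G:G_e|$.
\end{proof}

\section{Conclusion}

Below class $p$ the entropy vectors of a $p$-group are exactly Abelian. Above it they need not be. By Theorem \ref{main} and Example \ref{lower}, their largest distance from the vectors of Abelian $p$-groups, as a fraction of $\log|G|$, lies between $1/(3p+3)$ and $Cp^{-\alpha}$. Raising the class therefore cannot make up for a large prime. A nilpotent group that violates the Ingleton inequality by a fixed power of its order must have a bounded prime factor.

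Several questions are not settled here. We have not decided whether nilpotent groups satisfy the Ingleton inequality exactly. Our exponent $\alpha$ is very small, and we would guess that the truth is $\alpha=1$. The hypothesis $p>p_0$ enters Theorem \ref{structure} only through Proposition \ref{sections}, so the theorem extends to any prime for which a linear bound on Abelian sections is available. Finally, it would be interesting to know whether, for fixed $n$, the quantity $\log|G|$ in Theorem \ref{main} can be replaced by the joint entropy $\log|G:G_{\mathcal N}|$.

\end{document}
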